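# Exact Cross-Validation for Support Vector Machines in Nearly Cubic Time for Every Number of Folds

Claude

*Autonomous unpublished manuscript*

**Abstract**—For kernel ridge regression, $t$-fold cross-validation (CV) can be computed exactly, for every $t$, at the $O(n^3)$ cost of one matrix factorization. We prove that nearly the same cost suffices for the hinge, $\epsilon$-insensitive and pinball losses. The kernel matrix and the folds are arbitrary. In regression we assume that the responses are independent with bounded densities, and in classification that the lengths of the feature vectors are. If the kernel and the validation losses are bounded and $\lambda\gtrsim1/n$, then with high probability all $t$ fold models are obtained exactly in $n^3\,\mathrm{polylog}\,n$ expected arithmetic operations, including for leave-one-out. The proof rests on a cube-root law: the deletions of any $\mu$ folds together change the support vector status of only $\tilde O(n(\mu/t)^{1/3})$ observations. We exploit this law with a path-following algorithm whose cost is governed by the cubes of such counts.

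**Index Terms**—Cross-validation, support vector machines, Bouligand influence function, solution paths, smoothed analysis

## 1 Introduction

A direct implementation of $t$-fold CV trains $t$ models. Liu, Liao, Jiang, Ding, Lin and Wang [1] sought to replace these by one training and one matrix inversion, for every $t$ and for all the standard kernel machines. They expand each fold model in Bouligand influence functions (BIFs) at the full sample.

For the square loss this goal can be met exactly [2], [3]. For smooth losses and $\lambda\gtrsim1/n$, dual coordinate ascent [4] refits a fold to high accuracy in $\tilde O(n^2)$ operations, so the total is again nearly cubic. The difficult cases are L1-SVM and $\epsilon$-SVR, where [1] also reports its weakest accuracy. Deleting a fold changes the support vectors, and derivatives at the full sample do not see these changes.

In this paper we show that all these changes can be computed within the cubic budget, provided that the data contain noise. The budget does not grow with $t$, and no approximation error remains.

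### 1.1 Related Work

#### 1.1.1 Approximate CV

The span rule [5] and the BIF criterion [1] hold the support vectors fixed. Infinitesimal jackknife and Newton-step approximations [6], [7], [8] have error guarantees under smoothness or random design assumptions. These methods do not recover the fold models of a nonsmooth machine exactly.

#### 1.1.2 Exact CV and Solution Paths

Cauwenberghs and Poggio [9] compute leave-one-out by following a piecewise affine path. Related paths handle regression [10] and changing observation weights [11], and we follow the paths of [11]. These algorithms spend up to order $n^2$ operations per breakpoint, and SVM regularization paths can have exponentially many breakpoints [12].

Warm starts [13] and a shared eigendecomposition [14] accelerate refitting in practice. TreeCV [15] requires an efficient incremental learner. To our knowledge, none of these gives a nearly cubic bound for exact CV with piecewise linear losses. Even a solver running in matrix multiplication time $n^\omega$ would spend $n^{\omega+1}$ on leave-one-out.

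#### 1.1.3 Sources of the Techniques

Our noise model is in the spirit of smoothed analysis [16]. Li and Singer [17] prove a polynomial smoothed bound for the Lasso path and suggest an extension to SVMs. We borrow their device of counting changes in very short intervals. Pintelas [18] finds a cube-root law for the variance of CV in unpenalized quantile regression with Gaussian design. Our law concerns support vectors and holds for every design.

The algorithm uses factorization updates [19], move-to-front lists and the phase analysis of paging [20], and delayed optimality checks as in shrinking [21].

### 1.2 Contributions

1) We compute $t$-fold CV exactly for piecewise linear losses in nearly cubic time, uniformly in $t$ (Theorem 1).
2) We prove a cube-root law for support vector changes, with no condition on the rank or conditioning of the kernel matrix (Theorems 2 and 3).
3) We give a path-following algorithm that turns this law into a running time (Theorem 4).
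4) We show that a smaller exponent would give subcubic triangle detection (Proposition 1).

### 1.3 Outlines

Section 2 fixes the model and Section 3 states the main result. Section 4 counts support vector changes, Section 5 gives the algorithm, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries and Notations

Fix inputs $\mathbf x_1,\dots,\mathbf x_n$, a kernel with feature map $\Phi$, and a partition of the indices into folds $\mathcal S_1,\dots,\mathcal S_t$ of size $l=n/t$. As in [1], the $i$th fold model minimizes the average loss outside $\mathcal S_i$ plus $\lambda\|f\|^2$, without an intercept. Put $C=1/(2\lambda(n-l))$. After rescaling $f$ by $\sqrt C$, the objective becomes

$$F_w(f)=\tfrac12\|f\|^2+\sum_jw_j\ell_j(f),\qquad \ell_j(f)=g(y_j)\,\varphi\big(y_j-\langle z_j,f\rangle\big),\tag{1}$$

with $w_j=0$ on $\mathcal S_i$ and $w_j=1$ elsewhere. We consider two models.

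- **Regression.** Here $z_j=\sqrt C\,\Phi(\mathbf x_j)$, $g\equiv1$, and $y_j$ is the response. The function $\varphi\ge0$ is convex, 1-Lipschitz and piecewise linear with $p\ge1$ kinks. This covers $\epsilon$-SVR and kernel quantile regression.
- **Classification.** For arbitrary labels $\sigma_j=\pm1$, take $z_j=\sqrt C\sigma_j\Phi(\mathbf x_j)$, $\varphi(r)=\max(r,0)$ and $y_j\in[1/2,2]$. Let $g(y)=1/y$, extended continuously by constants outside this interval. Then $\ell_j(f)=\max(0,1-\langle z_j/y_j,f\rangle)$. This is the ordinary L1-SVM with the $j$th feature vector divided by $y_j$. For a homogeneous kernel, it amounts to random input lengths.

**Noise assumption.** The $y_j$ are independent and have densities bounded by some $\rho\ge1$.

Write

$$Q=[\langle z_j,z_{j'}\rangle]_{j,j'},\qquad \Lambda=\max(1,\max_jQ_{jj}),\qquad B=2\rho\Lambda .$$

For the Gaussian kernels and all the values of $\lambda$ and $t$ used in [1], we have $\Lambda\le5$.

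Let $f^{(i)}$ be the $i$th fold model, and let $f^0$ minimize (1) with $w\equiv1$. The largest gap between validation loss and training loss is

$$\hat G=\max_i\frac1l\sum_{j\in\mathcal S_i}\big(\ell_j(f^{(i)})-\ell_j(f^0)\big).$$

It is at most the largest of the $t$ average validation losses. For leave-one-out, $\hat G\le4\Lambda$ always (Lemma 3).

Throughout, $G\ge1$ and $\eta\in(0,1/2)$ are fixed. We set $D=\lceil c\log_2(nB/\eta)\rceil$ for a sufficiently large constant $c$. All constants depend only on $\varphi$. Time is measured in operations on real numbers.

## 3 Exact Cross-Validation

### 3.1 Deletion Paths

The graph of $\partial\varphi$ is a staircase with $p+1$ horizontal and $p$ vertical *pieces*. Following Minty [22], we parametrize its points $(r,\beta)$ by $\theta=r+\beta$. The $2p$ values of $\theta$ at which two pieces meet are the *corners*. The optimality conditions for (1) are

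$$f=\sum_j\alpha_jz_j,\qquad Q\alpha+r=y,\qquad r_j=r(\theta_j),\qquad \alpha_j=w_jg(y_j)\beta(\theta_j).\tag{2}$$

The piece containing $\theta_j$ is the support vector status of observation $j$.

*Path $i$* is the family of solutions with $w_j=1-\tau$ on $\mathcal S_i$ and $w_j=1$ elsewhere, for $\tau\in[0,1]$. It joins $f^0$ to $f^{(i)}$. A *visit* is a pair $(\tau,j)$ such that $\theta_j(\tau)$ is a corner, and we then call $j$ a *visitor*.

While all statuses stay fixed, the solution is affine in the weights. Its Taylor expansion is therefore only a tangent line.

**Example 1.** Use $n/2$ orthonormal vectors $z_j$ twice each, with the absolute loss and responses uniform on $(0,1)$. On each pair, the fit equals the smaller response and is locally constant in the weights. Thus every BIF vanishes, and the expansion of any order returns the training error, whose mean is $1/6$. The leave-one-out prediction is the other response in the pair, so the true CV error has mean $1/3$.

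### 3.2 Main Result

**Theorem 1.** *There is a randomized algorithm that takes $Q$, $y$ and the coefficients of $f^0$, and returns the coefficients and held-out predictions of $f^{(1)},\dots,f^{(t)}$. For almost every $y$, its output is exact. With probability at least $1-\eta$ over $y$, either $\hat G>G$ or its expected number of operations is*

$$O\big(\eta^{-3}B^2G\,n^3D^{16}\big).$$

Theorem 1 follows from Theorems 3 and 4 below. Since the predictions are exact, any validation loss can be evaluated on them, including the 0–1 loss.

**Remark 1.** No external solver is needed for $f^0$. The proofs apply to the same vectors $z_j$ with a single fold containing all indices. Following that path backward from $f=0$ computes $f^0$ within the same bound, with $\hat G$ replaced by $\frac1n\sum_j\ell_j(0)$.

## 4 Number of Support Vector Changes

**Theorem 2.** *Fix any $\mu$ of the $t$ paths, and let $N$ be the number of indices that are visitors on at least one of them. Then*

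$$\mathbb E\big[N\,\mathbf 1\{\hat G\le G\}\big]=O\Big(Dn\big(B^2G\mu/t\big)^{1/3}\Big).$$

The proof is in Appendix B. The exponent has a simple explanation. Noise leaves only about $n\delta$ observations within distance $\delta$ of a corner. Moving any other observation well across a corner costs about $\delta^2$ in the objective, and $\mu$ deletions can pay only about $\mu l$. Balancing $n\delta$ against $\mu l/\delta^2$ gives the law. Its sublinearity in $\mu$ lets different folds share work.

The *tour* follows path 1 forward and backward, then path 2, and so on. It has $2t$ *legs*. List its visits in order, and call a consecutive part of this list a *stretch*. Let $\nu(m)$ be the largest number of disjoint stretches that each involve at least $m$ distinct indices, and put

$$\Psi=\max_{m\ge1}m^3\nu(m).$$

Call an instance *regular* if it satisfies the following two conditions.

- **(R1)** For every $f$, the vectors $z_j$ whose residuals $y_j-\langle z_j,f\rangle$ are kinks of $\varphi$ are linearly independent.
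- **(R2)** Each path has finitely many visits, at distinct times in $(0,1)$. At the end of path $i$, no residual in $\mathcal S_i$ is a kink.

A *leaf* is a dyadic interval of length $2^{-D}$ on a path.

**Theorem 3.** *Almost every instance is regular. With probability at least $1-\eta$, either $\hat G>G$, or every leaf contains $O(1)$ visits and*

$$\Psi=O\big(\eta^{-3}B^2G\,n^3D^9\big).$$

The proof is in Appendix C.

## 5 Calculation of the Deletion Paths

In this section the instance is regular, and $\tau\in[0,1]$ is the elapsed time on the current leg.

### 5.1 A Move-to-Front Factorization

A *configuration* assigns a piece to every index. A horizontal piece prescribes $\alpha_j$, and a vertical piece prescribes $r_j$. If the vectors with vertical pieces are independent, $Q\alpha+r=y$ determines the other unknowns as affine functions of $\tau$.

An index is *valid* at $\tau$ if (2) holds for it with $\theta_j$ on its assigned piece. This amounts to at most two affine inequalities in $\tau$.

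Keep the indices in a list, and eliminate them starting from the back. For a horizontal piece, substitute the prescribed $\alpha_j$. For a vertical piece, solve equation $j$ for $\alpha_j$ and substitute; the pivot is positive by independence. When $m$ indices remain, they satisfy a system

$$Q^{(m)}\alpha+r=y^{(m)}(\tau),$$

where $Q^{(m)}$ is symmetric. This system depends only on the pieces of the eliminated indices. For every $m$, store only its last equation. Initialization takes $O(n^3)$ operations, and the following updates are available.

- Substitution gives the unknowns of the first $m$ indices in $O(m^2)$ operations.
- Changing the piece of the first index changes no stored equation.
- Positions $m-1$ and $m$ can be swapped in $O(m)$ operations. Using symmetry, undo one elimination to recover equation $m-1$ of system $m$, and then eliminate in the other order. The other stored equations are unaffected, since their coefficients are labeled by index.
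- A new leg changes only the right-hand sides, at a cost of $O(n^2)$.

Thus an index among the first $m$ can be moved to the front, given a new piece, and put back anywhere among the first $m$ in $O(m^2)$ operations.

### 5.2 The Algorithm

Let $R=4D$, and let $L$ be the least integer with $R^L\ge n$. For $0\le d\le L$, the working set $W_d$ consists of the first $n_d$ indices. We maintain $n_0\le\dots\le n_L=n$ and $n_d\le R^d$. Initially $n_d=0$ for $d<L$.

The *state* consists of $\tau$, the configuration, the list, the numbers $n_d$ and the stored equations. With a log of overwritten memory, saving a state takes constant time, and restoring it costs no more than the work undone.

**Test$(d)$.** Check whether all of $W_d$ is valid at the current time. If so, save the state as checkpoint $d$. Otherwise the test *fails*.

**Step$(d,b)$.** Increase $\tau$ as far as possible, up to $b$, while $W_d$ stays valid. If $\tau<b$, choose an index $j\in W_d$ that is about to leave its piece, and give it the adjacent piece. We call this a *pivot*. If also $j\notin W_{d-1}$, *insert* it by placing it at position $n_{d-1}+1$ and increasing $n_{d-1}$. If $n_{d-1}$ reaches $R^{d-1}$, *flush* by setting $n_0=\dots=n_{d-1}=0$.

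Both routines cost $O(R^{2d})$. A pivot preserves $(\alpha,r)$ at the current time, and preserves independence by (R1). The set $W_0$ is always flushed immediately.

**Trace$(d,b)$.** If $d=0$, set $\tau=b$ and return. Otherwise set $h=\infty$ and repeat the following *iteration* while $\tau<b$.

1. Save the state as checkpoint $d$.
2. Call Trace$(d-1,\min\{b,(\tau+h)/2\})$, and then Test$(d)$. If a Test$(d)$ fails, here or inside a nested call, abandon the nested calls, set $h$ to the time of the failure, and restore checkpoint $d$.
3. Run Step$(d,b)$. If it inserts an index, set $h=\infty$.
4. *Audit.* If $d<L$, run Test$(d+1)$. After each passed test below level $L$, run the test of the next level with probability $R^{-2}$.

Each call starts with $W_d$ valid. If it returns, $W_d$ is valid at time $b$.

The algorithm runs Trace$(L,1)$ on each leg, keeping the working sets from one leg to the next. After each forward leg it outputs $(\alpha,r)$. All indices are then valid, so the output is exact by (2).

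### 5.3 Time Complexity

**Theorem 4.** *On a regular instance in which every leaf contains $O(1)$ visits, the expected number of operations is $O(D^7(\Psi+n^3))$.*

The proof is in Appendix D.

**Proposition 1.** *Suppose that the leave-one-out predictions for the absolute loss can be computed from $(Q,y)$ in $T(n)$ operations whenever $B\le8$. Then a triangle in an $n$-vertex graph can be detected in $T(n)+O(n^2)$ operations.*

The proof is in Appendix E. Subcubic triangle detection is equivalent to subcubic Boolean matrix multiplication [23], which is known only through fast matrix multiplication. Our algorithm uses only classical elimination.

## 6 Conclusion

On noisy data, exact CV for SVMs, SVR and kernel quantile regression costs one factorization of the kernel matrix, up to logarithmic factors, for every number of folds. The result is asymptotic. We have not optimized the logarithms, analyzed rounding errors or run experiments. The bound grows quadratically in $\rho$ and in $\Lambda$, and we make no claim for noiseless data.

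## Appendix A: Auxiliary Lemmas

Let $c_0$ be the minimum of 1 and the distances between corners. Suppose that $\theta$ and $\theta'$ lie on opposite sides of a corner, at distances at least $q$ and $s$, where $q,s\le c_0$. One adjacent piece is horizontal and the other is vertical, so

$$\big(r(\theta')-r(\theta)\big)\big(\beta(\theta')-\beta(\theta)\big)\ge qs.\tag{3}$$

**Lemma 1.** *(a) Fix all responses except $y_j$. At each point $\tau$ of a path there is a nondecreasing $2\Lambda$-Lipschitz function $T_\tau$ such that every solution of (2) satisfies $y_j=T_\tau(\theta_j)$. Along a path, $T_\tau(\theta)$ is $2\Lambda l$-Lipschitz in $\tau$.*

*(b) For fixed weights, an index set $J$ and compact intervals $I_j$, the probability that a solution has $\theta_j\in I_j$ for all $j\in J$ is at most $\prod_{j\in J}B|I_j|$.*

**Proof.** To *freeze* $j$ at $\theta$, impose $\theta_j=\theta$ and let $y_j$ vary accordingly. With $u=\langle z_j,f\rangle$, this means

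$$y_j=u+r(\theta),\qquad \alpha_j=w_j\,g(u+r(\theta))\,\beta(\theta).$$

In both models, $\alpha_j$ is continuous and nonincreasing in $u$, and $|\alpha_j|\le2w_j$. Hence (2) becomes the optimality condition for (1) with $\ell_j$ replaced by a convex $2\sqrt\Lambda$-Lipschitz term. Let $\tilde f$ be the minimizer of this problem, and put $T_\tau(\theta)=r(\theta)+\langle z_j,\tilde f\rangle$. Only $l$ weights move along a path, so strong convexity makes $\tilde f$ a $2l\sqrt\Lambda$-Lipschitz function of $\tau$.

For the dependence on $\theta$, let $A(a)$ be the value of $\langle z_j,f\rangle$ at the minimizer when the $j$th term is replaced by $-a\langle z_j,f\rangle$. By strong convexity, $A$ is nondecreasing and $\Lambda$-Lipschitz. Now $T_\tau(\theta)$ is the root in $y$ of

$$y-r(\theta)-A\big(w_jg(y)\beta(\theta)\big).$$

This expression increases in $y$ at rate at least 1, and is nonincreasing and $2\Lambda$-Lipschitz in $\theta$. This proves (a), even when the other observations are replaced by arbitrary Lipschitz convex terms.

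For (b), we show in this greater generality, by induction on $|J|$, that the admissible $y_J$ have Lebesgue measure at most $\prod_{j\in J}2\Lambda|I_j|$. Say $1\in J$, and freeze index 1 at $\theta\in I_1$. By induction and Fubini's theorem, the admissible pairs $(\theta,y_{J\setminus\{1\}})$ have measure at most $|I_1|\prod_{j\ne1}2\Lambda|I_j|$. For fixed $y_{J\setminus\{1\}}$, the substitution $y_1=T_\tau(\theta)$ multiplies measure by at most $2\Lambda$. The density bound finishes the proof. □

**Lemma 2.** *Almost every instance is regular, and the expected number of visits on a path is at most $2pBnl$. Over any fixed compact set of points on the paths, $\max\theta_j$ and $\min\theta_j$ have densities at most $B$.*

**Proof.** A violation of (R1) puts $y$ on one of finitely many hyperplanes.

A visit of $j$ to a corner $\xi$ requires $T_\tau(\xi)=y_j$. By Banach's indicatrix formula, the expected number of such $\tau$ is at most $\rho\cdot2\Lambda l=Bl$.

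To exclude simultaneous visits, fix the other responses and freeze two indices at corners. As $\tau$ varies, their two responses trace a Lipschitz curve, which has planar measure zero. Lemma 1(b) excludes visits at the endpoints. Held-out residuals avoid the kinks because $f^{(i)}$ does not depend on the responses in $\mathcal S_i$. This proves (R2).

On a regular instance, $\theta(\tau)$ is unique and therefore continuous. Monotonicity gives $y_j=\inf_\tau T_\tau(\max\theta_j)$, and $\inf_\tau T_\tau$ is $2\Lambda$-Lipschitz. Hence $\max\theta_j$ has density at most $B$. The minimum is symmetric. □

**Lemma 3.** *On path $i$, let $E_i(\tau)=\sum_{j\in\mathcal S_i}\ell_j(f_\tau)$. If $\Delta$ denotes the increment from $\tau$ to $\tau'>\tau$, then*

$$\|\Delta f\|^2+\sum_jw_j(\tau')g(y_j)\,\Delta r_j\Delta\beta_j\le\Delta\tau\,\Delta E_i\le4\Lambda l^2(\Delta\tau)^2.\tag{4}$$

*In particular, $E_i$ is nondecreasing.*

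**Proof.** By (2),

$$F_{w(\tau)}(f_{\tau'})-F_{w(\tau)}(f_\tau)=\tfrac12\|\Delta f\|^2+\sum_jw_j(\tau)g(y_j)\big[\Delta\varphi(r_j)-\beta_j(\tau)\Delta r_j\big].$$

Add the identity with $\tau$ and $\tau'$ exchanged. The left sides sum to $\Delta\tau\,\Delta E_i$. The two brackets are nonnegative and sum to $\Delta r_j\Delta\beta_j$, and $w_j(\tau)\ge w_j(\tau')$. This gives the first inequality. The second follows from the first and $\Delta E_i\le2l\sqrt\Lambda\|\Delta f\|$. □

A *region* is either a dyadic interval $I$ on one path, or a union of $\mu$ whole paths. In the first case put $H=|I|lG$. In the second put $|I|=1$ and $H=\mu lG$.

Let $\mathcal T_{-1}$ consist of the common starting point of the region. For $u\ge0$, let $\mathcal T_u$ be the grid dividing each of its intervals into $2^u$ equal parts. If $\hat G\le G$, the quantities $\Delta\tau\,\Delta E_i$ sum to at most $2^{-u}H$ over adjacent pairs of $\mathcal T_u$.

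**Lemma 4.** *Fix a region, an integer $U\ge-1$, a weight $\underline w>0$, and $s,q_0,\dots,q_U\in(0,c_0]$. Let $N$ count the visitors in the region whose weight is at least $\underline w$ throughout it. Let $X_u$ count the indices for which the maximum or minimum of $\theta_j$ over $\mathcal T_{u-1}$ is within $q_u$ of a corner. Almost surely on $\{\hat G\le G\}$,*

$$N\le\sum_{u=0}^U\Big(X_u+\frac{2^{1-u}H}{\underline w\,q_us}\Big)+Y,$$

*where $Y\ge0$ and $\mathbb EY\le4pBn\big((U+1)s+l|I|2^{-U}\big)$.*

**Proof.** Almost surely no index starts at a corner. Suppose that $j$ visits a corner $\xi$ above its starting value; the other case is symmetric. Let $M_u=\max_{\mathcal T_u}\theta_j$.

First suppose $M_U<\xi$. Then $y_j\le\min_{\mathcal T_U}T_\tau(\xi)$, while $y_j=T_\tau(\xi)$ at the time of the visit. By Lemma 1(a), $y_j$ lies in an interval of length $2\Lambda l|I|2^{-U}$ determined by the other responses. Count this event in $Y$.

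Otherwise $M_{u-1}<\xi\le M_u$ for some $0\le u\le U$, and there are three cases.

- If $\xi-M_{u-1}\le q_u$, then $X_u$ counts $j$.
- If $M_u-\xi\le s$, count this event in $Y$. By Lemma 2, it has probability at most $Bs$.
- Otherwise, consider the maximizing point of $\mathcal T_u$ and its left neighbor, which lies in $\mathcal T_{u-1}$. By (3), index $j$ contributes at least $\underline wq_us/2$ to (4) for this pair. At most $2^{1-u}H/(\underline wq_us)$ indices can do so.

Summing over indices, corners and both directions bounds $\mathbb EY$. □

## Appendix B: Proof of Theorem 2

**Proof.** Put $\delta=(\mu lG/(Bn))^{1/3}$, so that $Bn\delta=n(B^2G\mu/t)^{1/3}$. If $\delta>c_0$, the bound follows from $N\le n$.

Otherwise, note that the $\mu$ folds themselves contain $\mu l\le Bn\delta$ indices. For the other indices, apply Lemma 4 with $\underline w=1$, $U=D$ and $q_u=s=\delta$. Lemma 2 gives $\mathbb EX_u\le8pBn\delta$. The terms containing $H$ sum to at most $4Bn\delta$, and $\mathbb EY=O(DBn\delta)$. □

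## Appendix C: Proof of Theorem 3

**Proof.** Regularity is in Lemma 2. Put $k=(B^2Gn^2l)^{1/3}$, so that $l\le k$ and $tk^3=B^2Gn^3$.

*Step 1: two likely events.* By Lemma 1(b), at any fixed point of a path,

$$\Pr\{\text{at least }a\text{ indices are within }q\text{ of a corner}\}\le(4epBnq/a)^a.\tag{5}$$

Let $c_1=4e^2p/c_0$. Let $\mathcal G_1$ be the event that, at every multiple of $2^{-2D}$ on every path and for every integer $a\ge3D$, fewer than $a$ indices are within $a/(c_1Bn)$ of a corner. By (5), it fails with probability $O(t4^De^{-3D})$.

Let $\mathcal G_2$ be the event that every leaf has at most four visitors. Put $\gamma=2^{-D}$ and $q=\gamma^{1/4}$. We discard three events.

- Some path has a visit at $\tau\ge1-2q$. By the indicatrix argument of Lemma 2, this has probability $O(Bn^2q)$. It remains to consider leaves on which all weights are at least $q$.
- At the left end of some leaf, five indices are within $q$ of a corner. By (5), this has probability $O(t(Bn)^5\gamma^{1/4})$.
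- An index starts a remaining leaf farther than $q$ from every corner and then visits one. By (3) and (4), its maximum or minimum over the leaf passes that corner by at most $8\Lambda l^2\gamma^{3/2}$. By Lemma 2, this has total probability $O(B^2n^3\gamma^{1/2})$.

Outside these events $\mathcal G_2$ holds. By the choice of $D$, we have $\Pr(\mathcal G_1\cap\mathcal G_2)\ge1-\eta/4$.

On $\mathcal G_2$, at most $(2p+1)^4$ configurations are valid somewhere in a leaf. Each is valid on an interval where the solution is affine. There each visitor reaches each end of its piece at most once, by (R2). Hence a leaf contains $O(1)$ visits.

*Step 2: one interval.* Let $\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\{\hat G\le G\}$. For a dyadic interval with $|I|\ge2^{-D}$, with $N$ as in Lemma 4 and $1\le m\le n$, we claim that

$$\Pr(N\ge m,\ \mathcal G)=O\Big(\frac{D^3k^3|I|}{\underline w\,m^3}\Big).\tag{6}$$

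Take $U=\max\{-1,\lfloor\log_2(m/(12D^2))\rfloor\}$. Then $U+1\le D$ and $2^{-U}\le24D^2/m$. Set

$$a_u=\Big\lfloor\frac m{4D2^u}\Big\rfloor\ge3D,\qquad q_u=\frac{a_u}{c_1Bn},\qquad s=\frac{64c_1D^2BnH}{\underline w\,m^2}.$$

The right side of (6) has order $DBns/m$, so we may assume $s\le c_0$.

Since $|\mathcal T_{u-1}|\le2^u$, on $\mathcal G$ we have $X_u\le2^ua_u\le m/(4D)$. Each term containing $H$ in Lemma 4 is also at most $m/(4D)$. Thus $N\ge m$ forces $Y\ge m/2$. Markov's inequality bounds the probability by

$$O\big(DBns/m+D^2Bnl|I|/m^2\big).$$

This proves (6), because $m\le n$.

*Step 3: all intervals.* Let $\mathcal N(m)$ count the dyadic intervals of length at least $2^{-D}$, on all paths, that have at least $m$ visitors.

For an interval with right end $b<1$, use (6) with $\underline w=1-b$. On each path, $\sum_I|I|/\underline w=O(D^2)$ by the harmonic sum.

There are $t(D+1)$ intervals ending at 1. If $m\le2l$, their number is already $O(Dtk^3/m^3)$. If $m>2l$, such an interval is counted only when it has at least $m/2$ visitors outside the fold, and (6) applies with $\underline w=1$.

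Therefore $\mathbb E[\mathcal N(m)\mathbf 1_{\mathcal G}]=O(D^5tk^3/m^3)$. Apply Markov's inequality at the powers of two. After discarding probability $\eta/4$, on $\mathcal G$ we have

$$\mathcal N(m)=O\big(\eta^{-1}D^6tk^3/m^3\big)\quad\text{for all }m\ge1.$$

*Step 4: stretches within one leg.* The time span of such a stretch is covered by two leaves and at most $2D$ dyadic intervals inside the span. If the stretch involves $m\ge16$ indices, one of the latter intervals has at least $m/(4D)$ visitors. Disjoint stretches on a leg give different intervals. Their total number is thus at most

$$2\mathcal N(\lceil m/(4D)\rceil)=O\big(\eta^{-1}D^9tk^3/m^3\big).$$

For $m<16$, use the total number of visits. By Lemma 2, it is $O(Bn^2/\eta)$ after discarding probability $\eta/4$.

*Step 5: stretches meeting several legs.* Let $\pi_j$ be the fraction of paths on which $j$ is a visitor, and put

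$$V(\mu)=\sum_j\min(1,\mu\pi_j).$$

Given the data, $\mu$ paths drawn uniformly with replacement have on average $\sum_j(1-(1-\pi_j)^\mu)\ge V(\mu)/2$ visitors. Apply Theorem 2 and Markov's inequality at the powers of two up to $t$, and use $V\le n\le kt^{1/3}$ beyond them. After discarding probability $\eta/4$, on $\mathcal G$ we have

$$V(\mu)\le K\mu^{1/3}\quad\text{for all real }\mu\ge1,\qquad K=O(D^2k/\eta).$$

Consider disjoint stretches that each meet several legs and involve at least $m$ indices. There are at most $2t$ of them, which is at most $16tK^3/m^3$ if $m<2K$.

If $m\ge2K$, take $\mu=(m/(2K))^3$, so that $V(\mu)\le m/2$. At most $m/2$ indices have $\pi_j\ge1/\mu$. Call the others *rare*. Each stretch involves at least $m/2$ rare indices.

There are at most $2tV(\mu)/\mu\le tm/\mu$ pairs consisting of a leg and a rare visitor on it. Each leg meets at most two of the stretches. Hence there are at most $4t/\mu=32tK^3/m^3$ stretches.

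Steps 4 and 5 give the stated bound on $\Psi$. The discarded probabilities sum to at most $\eta$. □

## Appendix D: Proof of Theorem 4

**Proof.** Call a step *genuine* if all $n$ indices are valid at its end, and *spurious* otherwise. A *history* is the sequence of operations leading to a state, with undone operations omitted.

*Step 1: two facts.* First, suppose that two configurations agree outside a set $W$ and are both valid on $W$ at the same time. Then they give the same $(\alpha,r)$ at that time. Indeed, $\Delta\alpha_j\Delta r_j\ge0$ for every $j$, while the sum of these products is $-\|\Delta f\|^2$. Hence $\Delta f=0$ and $\Delta r=0$. Then $\Delta\alpha$ is supported on residuals at kinks, and vanishes by (R1).

Second, the genuine pivots of a history are distinct visits, in the order of the tour. At a genuine pivot, exactly one index is at a corner, by (R2). Just afterward, continuity keeps the other indices of the true solution in their pieces, and the old configuration is invalid. So the new configuration is valid for a positive time, and the next pivot occurs strictly later.

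*Step 2: episodes.* Split the iterations of each call at level $d$ into *episodes*, each ending with an insertion at that level or with the end of the call. Before that insertion, $W_{d-1}$ and the pieces outside it stay fixed.

A failure at time $h$ exhibits a state that is valid on $W_{d-1}$ but not on $W_d$. By the first fact, no state before the insertion is valid on $W_d$ at time $h$. Thus every later level-$d$ step of the episode pivots at a time smaller than $h$.

The first iteration either ends the call or makes $h$ finite. Each further iteration at least halves $h-\tau$. After $D+1$ iterations, all remaining pivots of the episode lie in two leaves, so only $O(1)$ of them are genuine. An episode therefore has at most $2D$ iterations apart from those whose step is spurious.

*Step 3: accounting.* Stop the algorithm after a fixed finite number of audits, so that all expectations are finite. Give every iteration and step at level $d$ the *price* $R^{2d}$. Define four total prices:

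- $X$, of all iterations begun;
- $Y$, of spurious steps;
- $V$, of genuine steps that are later undone;
- $Z$, of inserting steps in the final history.

Each call below level $L$ belongs to an iteration one level higher. There are at most $2t$ calls at level $L$, and $R^L\le Rn$. Step 2 gives

$$X\le Y+2D\big(Y+V+Z+X/R^2+2R^2n^3\big).\tag{7}$$

*Step 4: spurious steps.* Consider a spurious step at level $d$, and let $d'>d$ be the lowest level whose working set is invalid. The audit causes a failure at level $d'$ with probability $R^{2+2d-2d'}$. Different failures belong to different iterations, and this one has price $R^{2d'}$. Hence

$$\mathbb EY\le\mathbb EX/R^2.\tag{8}$$

*Step 5: undone steps.* Fix $d'$, and list the genuine steps of levels below $d'$ in order of execution. The audit of each renews checkpoint $d'$ with conditional probability $R^{2-2d'}$ times its price.

Call such a step *unlucky* if it begins a run without renewal whose total price exceeds $DR^{2d'-2}$. Given everything before its audit, this has probability at most $e^{-D}$.

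The genuine steps undone by one restoration at level $d'$ lie in a run without renewal. Those that are not unlucky have total price at most $DR^{2d'-2}$. Summing over restorations and levels gives

$$\mathbb EV\le(D/R^2+Le^{-D})\,\mathbb EX.\tag{9}$$

*Step 6: retained insertions.* In the final history, the flushes of $W_{d-1}$ divide the level-$d$ insertions into *phases*. A phase is *complete* if it has $R^{d-1}$ insertions. Their indices are distinct and their total price is $R^{3d-1}$. Let $P_d$ be the number of complete phases.

Every incomplete phase except the last ends together with a complete phase of a higher level. Summing geometric series,

$$Z\le2\sum_dR^{3d-1}P_d+2R^2n^3.$$

Complete phases in which most insertions are spurious have total price at most $2Y$. By the second fact, the other complete phases at level $d$ give disjoint stretches with at least $R^{d-1}/2$ indices each. There are at most $8\Psi/R^{3d-3}$ of these. Hence

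$$Z\le4Y+16R^2L\Psi+2R^2n^3.\tag{10}$$

*Step 7: conclusion.* Substitute (8)–(10) into (7). Since $R=4D$, $L\le D$ and $D$ is large, the coefficient of $\mathbb EX$ on the right is below $1/2$. Thus

$$\mathbb EX=O\big(D^4(\Psi+n^3)\big).$$

The bound does not depend on the truncation, which can be removed by monotone convergence.

Excluding nested calls, an iteration at level $d$ costs $O(R^{2d})$ operations, plus an expected $O(LR^{2d+2})$ for its audit. Restorations cost no more than the work undone. Initialization and changes of leg cost $O(n^3)$. The total is $O(D^7(\Psi+n^3))$. □

## Appendix E: Proof of Proposition 1

**Proof.** Let $A$ be the adjacency matrix of the graph, let $\varepsilon=1/(10n^3)$, and put $Q=I+\varepsilon A$. Draw the responses uniformly from $[1/4,1/2]$, so that $B=8$.

The entries of $\alpha=Q^{-1}y$ lie in $(1/5,3/5)$, and the same holds after any index is deleted. By (2), every fold model therefore interpolates its training data. Block inversion shows that the $j$th held-out residual is $\alpha_j/(Q^{-1})_{jj}$. The Neumann series gives

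$$\big|(Q^{-1})_{jj}-1-\varepsilon^2\deg(j)+\varepsilon^3(A^3)_{jj}\big|\le\varepsilon^3/5.$$

A constant number of terms of the same series computes $\alpha$ to accuracy $\varepsilon^3/100$ in $O(n^2)$ operations. The held-out residuals then determine the integers $(A^3)_{jj}$. These all vanish exactly when the graph has no triangle. □
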